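\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\law}{\operatorname{law}}

\title{Optimal photometry on a background of unresolved sources:\\ The confusion limit as a bound on all estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the flux of a point source at a known position can be measured when the background is itself made of point sources. The field sources are unclustered, their number per magnitude does not increase with flux, the point spread function is known, and the remaining noise is stationary and Gaussian on a finely sampled periodic frame. Let $s_c$ be the self-consistent confusion flux, that is, the matched-filter noise left after all sources brighter than $s_c$ are removed. We prove that no estimator has a 90\% error bar smaller than $s_c/7$, whatever the instrument and the exposure. Conversely, if the counts above $s_c$ fall at least as fast as $S^{-\alpha}$, $0<\alpha<2$, a joint estimator of source and background achieves $C_\alpha[\ln(e+M)]^{1/\alpha-1/2}s_c$. Here $M$ is the Dirichlet integral of the filtered beam. It is at most $4\pi^2$ whenever the sensitivity decreases radially with spatial frequency, so for all such instruments $s_c$ is the optimal error up to a factor depending only on $\alpha$. For sparse frequency coverage the exponent of the logarithm cannot be lowered, and joint inference can beat every linear method by an unbounded factor. For power-law counts and a Gaussian point spread function, the optimal error decreases with exposure time $t$ as $(\ln t)^{-1/\alpha}$. When $\alpha<1$ this law also holds for Poisson photon counts with flux and sky level in bounded ranges.
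\end{abstract}

\section{Introduction}
\label{sec:intro}

Measuring the brightness of a star requires deciding how much of the light at its position belongs to something else. \citet{vicuna} treated this as a joint estimation problem for the flux and a uniform background. They computed the Cram\'er-Rao lower bound (CRLB hereafter) for an isolated source, and showed through performance bounds and simulations that joint least-squares and maximum likelihood fits come very close to it. In that setting the error can be made as small as desired by exposing longer.

In a deep image no source is isolated. The background contains fainter sources, and their fluctuations do not average out with time. This is confusion noise, first analyzed by \citet{scheuer} and \citet{condon}. Its level is usually obtained from a self-consistency argument: remove all sources above a cutoff, compute the variance due to the others, and tie the cutoff to the resulting noise. The argument is closely related to the familiar rule of one source per thirty beams \citep{hogg}. It has been extended to clustered fields \citep{takeuchi}, and a similar scale appears in intensity mapping \citep{cheng}. \citet{chapin} derived the matched filter for the sum of confusion and instrumental noise.

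The self-consistency argument is neither a lower bound nor a performance guarantee. It treats the faint sources as Gaussian noise, although their discreteness could be exploited. It also assumes that the bright sources can be removed perfectly, although their positions and fluxes are unknown. In practice, simultaneous profile fitting \citep{stetson}, probabilistic cataloging \citep{brewer} and learned background models \citep{saydjari} all try to improve on simple filters. \citet{basu} recently studied, through the Fisher information, how much can be gained over the matched filter in non-Gaussian noise. We know of no earlier result that bounds the best possible error in a confused field from both sides, uniformly in the instrument and the exposure. We prove such bounds here, for unclustered sources with monotone counts and stationary Gaussian noise. The upper bound also needs the counts to decay at the bright end.

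Our methods come from information theory. The lower bound computes in two ways the entropy that an image gains when all its sources are brightened. It combines the identity of \citet{guo} with the self-decomposability of L\'evy measures \citep{sato}, in the spirit of the area theorems of coding theory \citep{measson}. The upper bound hides the target among artificial stars and subtracts a compressed version of the image. It draws on denoising by compression \citep{natarajan} and on the control of selection bias by mutual information \citep{russo}. The exponent $1/\alpha-1/2$ also occurs in compressed sensing \citep{donoho,candes}, where the measurements are assumed random or incoherent. We make no such assumption.

Section~\ref{sec:prelim} sets out the model. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds. Section~\ref{sec:time} derives the dependence on exposure time, and Section~\ref{sec:linear} compares joint inference with linear photometry. Section~\ref{sec:concl} concludes. All proofs are in the appendices.

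\section{Preliminaries}
\label{sec:prelim}

\subsection{The Flux Estimation Problem in a Field of Sources}

The frame is the square $\T=[0,L)^2$, of area $A=L^2$, with periodic boundary. The target has known position $x_c$ and unknown flux $F\ge0$. The positions and fluxes $(x_j,S_j)$ of the other sources form a Poisson process with intensity $\rho(S)\,dx\,dS/S$. Thus $\rho(S)$ is the number of sources per unit area and per unit of $\ln S$. Throughout the paper we assume that $\rho$ is continuous, non-increasing and not identically zero, and that
\begin{equation}
v(s)\equiv\int_0^s S\rho(S)\,dS<\infty ,\qquad \int_1^\infty\rho(S)\frac{dS}{S}<\infty .
\label{eq:counts}
\end{equation}
This covers the power laws $\rho(S)=\kappa S^{-\alpha}$ with $0<\alpha<2$, where $\alpha=3/2$ is the Euclidean slope. It also covers versions with breaks or with a bright-end cutoff.

The sky is convolved with a known point spread function (PSF) $\phi$. An unknown constant $B$ is added, together with independent stationary Gaussian noise of known power spectrum $P_k$. The noise may include sky photon noise, detector noise and a Gaussian diffuse foreground.

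Let $e_k(x)=e^{-2\pi i k\cdot x}$ for $k\in L^{-1}\mathbb{Z}^2$, and $\hat\phi_k=\int\phi\, e_k$. Only the mode $k=0$ contains $B$ and the mean light of the field, and we discard it. Dividing the other modes by $\hat\phi_k$ gives the data
\begin{equation}
Z_k=F e_k(x_c)+X_k+G_k,\qquad X_k=\sum_j S_je_k(x_j),\qquad k\ne0 .
\label{eq:model}
\end{equation}
The $G_k$ are centered circular complex Gaussians, independent except that $G_{-k}=\overline{G_k}$, with
\[
\E|G_k|^2=A\,n_k,\qquad n_k=P_k/|\hat\phi_k|^2\in(0,\infty].
\]
Modes with $n_k=\infty$ are not observed. We call the sequence $(n_k)$ the \emph{instrument}; it includes the exposure time. Since $\int e_k=0$, the contribution to $X_k$ of the sources with $S_j\le s$ converges in mean square, with mean zero and variance $Av(s)$. We write
\[
\langle f\rangle=\frac1A\sum_{k\neq0}f_k ,
\]
which approximates $\int f\,d^2k$ on a large frame. Our only standing assumption on the instrument is $0<\langle1/n\rangle<\infty$.

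\subsection{The Inference Task}

Confusion noise has heavy tails, so we measure precision by an error bar rather than by a variance. The \emph{optimal photometric error} is
\begin{equation}
\Delta=\inf\Big\{r:\ \text{some estimator }\hat F\text{ has }\Pb_F(|\hat F-F|\le r)\ge0.9\text{ for all }F\ge0\Big\}.
\label{eq:Delta}
\end{equation}
The probability is over both the field sources and the noise. Estimators may be biased, nonlinear and randomized, and may depend on $\rho$ and $(n_k)$. We write $C_\alpha$ and $c_\alpha$ for positive constants that depend only on $\alpha$ and may change from line to line.

\subsection{The Self-Consistent Confusion Flux}

Suppose the field sources were replaced by Gaussian white noise of power $v$. The best estimator would then be the matched filter, with variance
\begin{equation}
\sigma^2(v)=\Big\langle\frac1{v+n}\Big\rangle^{-1}=\frac{v}{\N(v)},\qquad
\N(v)\equiv\Big\langle\frac{v}{v+n}\Big\rangle .
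\label{eq:sigma}
\end{equation}
Here $\N(v)$ is the effective number of modes per unit area in which confusion exceeds the Gaussian noise. For white noise $P_k=P$ and a PSF of unit integral, $\sigma^2(0)=P/(\int\phi^2-1/A)$. This is the sky-limited form of the joint CRLB of \citet{vicuna}.

The \emph{confusion flux} $s_c$ is the solution of
\begin{equation}
s_c=\sigma\big(v(s_c)\big),\qquad\text{equivalently}\qquad v(s_c)/s_c^2=\N\big(v(s_c)\big).
\label{eq:sc}
\end{equation}
This is the prescription of \citet{condon} with a $1\sigma$ cutoff, applied to the filter of \citet{chapin}. The solution exists and is unique. Indeed, $v(s)/s^2=\int_0^1y\rho(sy)\,dy$ is non-increasing and tends to zero, so $\langle s^2/(v(s)+n)\rangle$ increases continuously and strictly from $0$ to $\infty$.

The filter at $s_c$ turns a source of unit flux into the beam $\psi$, whose Dirichlet integral we denote by $M$:
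\begin{equation}
w_k=\frac{s_c^2}{v(s_c)+n_k},\qquad \psi(x)=\big\langle w\,\overline{e(x)}\big\rangle,\qquad
M=\int_\T|\nabla\psi|^2=4\pi^2\langle|k|^2w^2\rangle .
\label{eq:beam}
\end{equation}
By Eq.~\eqref{eq:sc}, $\psi(0)=\langle w\rangle=1$. The number $M$ is dimensionless. It is large for beams with extensive sidelobes.

\section{A Lower Bound for All Estimators}
\label{sec:lower}

Let $\Pb^s_F$ be the law of the data after all field sources brighter than $s$ have been removed. The Kullback--Leibler divergence
\[
D_s(S)=\KL(\Pb^s_S\,\|\,\Pb^s_0)
\]
is the expected log-likelihood ratio in favor of a target of flux $S$. Let $\mu_s$ be the measure on $(0,s]$ defined by $\mu_s([r,s])=\rho(r)$. It equals $-d\rho$ on $(0,s)$ and has an atom of mass $\rho(s)$ at $s$.

\begin{lema}
\label{lm:budget}
Under the assumptions of Section~\ref{sec:prelim}, for every $s>0$,
\begin{equation}
\int_{(0,s]}D_s(S)\,\mu_s(dS)\le\N\big(v(s)\big).
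\label{eq:budget}
\end{equation}
In particular, $\rho(s)D_s(s)\le\N(v(s))$.
\end{lema}

\begin{teo}
\label{th:lower}
Under the assumptions of Section~\ref{sec:prelim},
\[
\Delta\ge s_c/7 .
\]
The bound remains true if the estimator is given the positions and fluxes of all field sources brighter than $s_c$.
\end{teo}

Both results are proved in Appendix~\ref{app:lower}. They can be read as follows.
\begin{itemize}
\item Lemma~\ref{lm:budget} is a rigorous beams-per-source rule. In Gaussian noise, a $z\sigma$ detection corresponds to a divergence of $z^2/2$. To reach that divergence at flux $s$, the image must supply at least $z^2/2$ effective modes per source per $e$-fold of flux. For $z=5$ this is $12.5$ modes.
\item Theorem~\ref{th:lower} uses the exact law of the field. Methods that exploit the positivity, discreteness or skewness of the faint sources cannot improve on $s_c$ by more than an absolute factor.
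\item The constant does not depend on the counts, the PSF, the noise spectrum or the size of the frame.
\end{itemize}

\section{A Joint Estimator of Source Flux and Background}
\label{sec:upper}

To approach $s_c$, an estimator has to subtract the bright neighbors and their sidelobes without subtracting the target. We first give a procedure that works for any stationary background that can be compressed.

\subsection{Photometry by Compression}
\label{sec:step}

In this subsection all images are real trigonometric polynomials with a fixed finite set of frequencies, and $\|g\|^2=A^{-1}\int_\T g^2$. Let $\psi$ be any beam with $\psi(0)=1$, and let $a=\int\psi^2$ be its area. We observe $z=F\psi(\cdot-x_c)+\xi$, where the law of the background $\xi$ is invariant under translations. Suppose that $\xi$ has a \emph{description} $b$, meaning a random image with countably many possible values such that
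\begin{equation}
H(b)\le\eta\,A/a,\qquad \E\|\xi-b\|^2\le d^2 .
\label{eq:rd}
\end{equation}
Here $H$ is the Shannon entropy, so $\eta>0$ is a rate in nats per beam.

Given a preliminary estimate $\tilde F$ and a scale $R>0$, a \emph{refinement step} proceeds as follows, with all random draws made afresh.
\begin{enumerate}
\item Draw $U$ uniformly on $[-R,R]$ and add $(U-\tilde F)\psi(\cdot-x_c)$ to $z$. Translate the image so that the target lies at a uniformly random point $x_0$.
\item Add a Poisson number of artificial stars, with mean $\sqrt\eta\,A/a$. They have profile $\psi$, uniform positions, and fluxes uniform on $[-2R,2R]$. Call the result $y$.
\item Draw $\hat b$ from the conditional law of $b$ given $y$. This law is computed in the \emph{reference model}, in which $y$ consists only of $\xi$ and the artificial stars.
\item Return $\tilde F'=\tilde F-U+y(x_0)-\hat b(x_0)$.
\end{enumerate}

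\begin{lema}
\label{lm:step}
Under Eq.~\eqref{eq:rd}, for every $F$ and every preliminary estimator $\tilde F$,
\[
\Pb\big(|\tilde F-F|\le R,\ |\tilde F'-F|>R/2\big)\le400\big(\sqrt\eta+d^2/R^2\big).
\]
\end{lema}

The fitted background $\hat b$ carries too little information to absorb more than a small fraction of the artificial stars. It cannot tell the target from them, so it rarely absorbs the target.

\subsection{Performance Bounds}

Repeating the step at decreasing scales gives the converse of Theorem~\ref{th:lower}.

\begin{teo}
\label{th:upper}
In addition to the assumptions of Section~\ref{sec:prelim}, suppose that for some $\alpha\in(0,2)$
\begin{equation}
\rho(S)\le\rho(s_c)\,(S/s_c)^{-\alpha}\qquad\text{for all }S\ge s_c .
\label{eq:slope}
\end{equation}
Then
\begin{equation}
\Delta\le C_\alpha\,[\ln(e+M)]^{\frac1\alpha-\frac12}\,s_c .
\label{eq:upper}
\end{equation}
If moreover $n_k$ is a non-decreasing function of $|k|$, then $M\le4\pi^2$, and hence
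\begin{equation}
s_c/7\le\Delta\le C_\alpha\,s_c .
\label{eq:main}
\end{equation}
\end{teo}

Lemma~\ref{lm:step} and Theorem~\ref{th:upper} are proved in Appendix~\ref{app:upper}. With white noise, Eq.~\eqref{eq:main} applies to Gaussian, Moffat, Kolmogorov and unobstructed Airy profiles, and to core-plus-halo mixtures of them. It holds at every exposure, from the noise-dominated regime to the fully confused one.

For general instruments a logarithmic factor is unavoidable.

\begin{teo}
\label{th:sharp}
Let $\rho(S)=S^{-\alpha}$ with $0<\alpha<2$, and $L=1$. There is a sequence of instruments with $M\to\infty$ for which
\[
\Delta\ge c_\alpha\Big(\frac{\ln M}{\ln\ln M}\Big)^{\frac1\alpha-\frac12}s_c .
\]
Hence the exponent in Eq.~\eqref{eq:upper} cannot be lowered.
\end{teo}

The construction is given in Appendix~\ref{app:sharp}.

\section{Precision as a Function of Exposure Time}
\label{sec:time}

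We now fix the frame, the PSF and the counts, and let the exposure time $t$ grow. The constants implied by $\asymp$ do not depend on $t$.

\begin{teo}
\label{th:time}
Let $\rho(S)=\kappa S^{-\alpha}$ with $0<\alpha<2$, and let the noise be white, $n_k=1/(t|\hat\phi_k|^2)$.
\begin{enumerate}
\item[(i)] If the PSF transmits only $\Omega A$ nonzero modes, then for every $t$
\[
\Delta\ge\frac17\Big(\frac{\kappa}{(2-\alpha)\,\Omega}\Big)^{1/\alpha}.
\]
\item[(ii)] Suppose that $|\hat\phi_k|$ is a non-increasing function of $|k|$, with $-\ln|\hat\phi_k|\asymp|k|^\beta$ as $|k|\to\infty$ for some $\beta>0$. Then, as $t\to\infty$,
\begin{equation}
\Delta\asymp(\ln t)^{-2/(\alpha\beta)} .
\label{eq:loglaw}
\end{equation}
\item[(iii)] Let $\alpha<1$, and let $\phi\ge0$ have unit integral and satisfy the conditions in (ii). Replace the data by a Poisson process of photons on $\T$ with intensity
\[
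t\Big[B+F\phi(x-x_c)+\sum_jS_j\phi(x-x_j)\Big],
\]
and require the coverage in Eq.~\eqref{eq:Delta} for all $(F,B)\in[0,1]\times[1,2]$. Then Eq.~\eqref{eq:loglaw} still holds.
\end{enumerate}
\end{teo}

The proof is in Appendix~\ref{app:time}. The restriction $\alpha<1$ in (iii) is the condition for the total light of the field to be finite.

Gaussian, Kolmogorov and Moffat profiles have $\beta=2$, $5/3$ and $1$. Their optimal errors therefore decrease as $(\ln t)^{-1/\alpha}$, $(\ln t)^{-6/(5\alpha)}$ and $(\ln t)^{-2/\alpha}$. These rates replace the $t^{-1/2}$ law for an isolated source. Seeing alone sets no floor, whereas a finite telescope aperture does, by (i).

For a Gaussian PSF of standard deviation $\sigma_\phi$, the sum in Eq.~\eqref{eq:sigma} becomes an elementary integral in the limit of a large frame. Equation~\eqref{eq:sc} then reads
\[
4\pi\sigma_\phi^2\,\rho(s_c)=(2-\alpha)\ln\big(1+t\,v(s_c)\big).
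\]
The number of sources per beam at the confusion flux thus grows with the logarithm of the exposure.

\section{A Comparison between Joint Inference and Linear Photometry}
\label{sec:linear}

Call an estimator \emph{linear} if it has the form $\hat F=c_0+\sum_{k\ne0}c_kZ_k$ and its beam $\chi=\sum_{k\neq0} c_ke_k$ is real with $\chi(x_c)=1$. The coefficients are fixed, with $\sum|c_k|$ and $\sum|c_k|^2n_k$ finite. The class contains the matched filters and the least-squares fit of a flux and a flat background.

\begin{teo}
\label{th:linear}
Let $\rho(S)=\kappa S^{-\alpha}$ with $0<\alpha<2$.
\begin{enumerate}
\item[(i)] The 90\% error bar of a linear estimator is at least $c_\alpha(\kappa\int|\chi|^\alpha)^{1/\alpha}$.
\item[(ii)] Let $L=\kappa=1$. For every $m\ge2$ there is an instrument with $2m$ observed modes on which every linear estimator has a 90\% error bar of at least
\[
c_\alpha\,(m/\ln m)^{\frac1\alpha-\frac12}\,\Delta .
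\]
\end{enumerate}
\end{teo}

The proof is in Appendix~\ref{app:linear}. Under white noise, the beam of the flat-background fit does not depend on $t$. By (i), its error stays bounded away from zero, even when the optimal error tends to zero by Eq.~\eqref{eq:loglaw}. Part (ii) shows that for sparse frequency coverage no other choice of weights repairs the loss. There the gain from inferring the background together with the source is unbounded.

\section{Summary, Conclusions and Future Work}
\label{sec:concl}

For unclustered sources with monotone counts and stationary Gaussian noise, the self-consistent confusion flux bounds the error of every estimator from below. If the counts also satisfy Eq.~\eqref{eq:slope}, a joint estimator attains it within a constant factor for instruments with radially decreasing sensitivity. For other instruments it is attained within a power of $\ln(e+M)$, and that power is the best possible.

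The upper bound is a statement about what the data allow. Our estimator uses the known counts and samples from a high-dimensional posterior. We do not claim that it is fast, and we have not optimized $C_\alpha$.

\subsection{Future Work}

For an individual instrument with large $M$, our two bounds leave a logarithmic gap. Lemma~\ref{lm:step} suggests that the rate-distortion function of the filtered sky may close it. Clustered sources, undersampled pixels and an uncertain PSF lie outside our model. For photon noise from the sources themselves, we have proved only the long-exposure law of Theorem~\ref{th:time}(iii).

\appendix

\section{Proof: The Lower Bound}
\label{app:lower}

We use standard properties of entropy and divergence \citep{polyanskiy} and the following identity \citep{guo}. If $X$ is a random vector with finite second moments, $G$ is an independent standard normal vector, and $h$ denotes differential entropy, then for $\gamma>0$
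\begin{equation}
\frac{d}{d\gamma}h(\sqrt\gamma X+G)=\frac12\,\E\big|X-\E[X\mid\sqrt\gamma X+G]\big|^2 .
\label{eq:immse}
\end{equation}

\subsection{Proof of Lemma~\ref{lm:budget}}

The divergence $D_s(S)$ is the increasing limit of the divergences computed from finite symmetric sets $K$ of observed modes. By monotone convergence it suffices to treat one such set.

Take the real and imaginary parts of one mode from each pair $\pm k$, and rescale them so that the Gaussian noise is a standard normal vector $G\in\mathbb{R}^{|K|}$. In these coordinates, let $X$ be the contribution of the field sources with flux at most $s$, and let $\mathbf e(x)$ be the contribution of a unit source at $x$. Put $Y=X+G$ and
\[
g(\tau)=h(e^\tau X+G).
\]
We bound $g'(0)$ from above and from below.

\emph{Upper bound.} Each of the two coordinates of $X$ belonging to $\pm k$ is centered with variance $v(s)/n_k$. Its best linear estimate from the same coordinate of $Y$ has mean squared error $v(s)/(v(s)+n_k)$. The conditional expectation does at least as well. Equation~\eqref{eq:immse} with $\gamma=e^{2\tau}$ therefore gives
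\begin{equation}
g'(0)=\E\big|X-\E[X\mid Y]\big|^2\le\sum_{k\in K}\frac{v(s)}{v(s)+n_k}\le A\,\N(v(s)).
\label{eq:gup}
\end{equation}

\emph{Lower bound.} The sources in $X$ have counts $\mu_s([S,\infty))$ per unit area and unit $\ln S$. Those in $e^\tau X$ have counts $\mu_s([e^{-\tau}S,\infty))$. So for $\tau>0$ the vector $e^\tau X$ has the law of $X$ plus an independent field with counts $\mu_s([e^{-\tau}S,S))$. By Fubini's theorem, this extra field can be generated from a Poisson process of triples $(x,S,u)$ with intensity $dx\,\mu_s(dS)\,du$ on $0<u\le\tau$, each triple giving a source of flux $e^uS$ at $x$.

Fix $\varepsilon\in(0,s)$, and let $W_\tau$ be the contribution of the triples with $S\ge\varepsilon$. Their expected number is $\tau A\rho(\varepsilon)$. Let $Q_\tau=\law(Y+W_\tau)$. Removing an independent summand cannot increase entropy, so
\[
g(\tau)-g(0)\ge h(Y+W_\tau)-h(Y)=I(W_\tau;Y+W_\tau).
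\]
This mutual information is the average of $\KL(\law(Y+\mathbf w)\,\|\,Q_\tau)$ over the values $\mathbf w$ of $W_\tau$. We keep only the event that there is exactly one triple, and substitute $u=\tau y$:
\[
\frac{g(\tau)-g(0)}{\tau}\ge e^{-\tau A\rho(\varepsilon)}\int_\T dx\int_{[\varepsilon,s]}\mu_s(dS)\int_0^1dy\,
\KL\big(\law(Y+e^{\tau y}S\,\mathbf e(x))\,\big\|\,Q_\tau\big).
\]
As $\tau\downarrow0$, the two laws in the integrand converge weakly to $\law(Y+S\mathbf e(x))$ and $\law(Y)$. The divergence between these limits does not depend on $x$, because translating the frame is an invertible map of the data that preserves the law of $Y$. It therefore equals $D_s(S)$. Divergence is jointly lower semicontinuous under weak convergence, so Fatou's lemma gives
\[
g'(0)\ge A\int_{[\varepsilon,s]}D_s\,d\mu_s .
\]
Combining this with Eq.~\eqref{eq:gup} and letting $\varepsilon\downarrow0$ proves Eq.~\eqref{eq:budget}. The last assertion follows by keeping only the atom at $s$. \qed

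\subsection{Proof of Theorem~\ref{th:lower}}
\label{app:lowerthm}

Let $s=s_c$, and suppose some estimator has error at most $r$ with probability at least $0.9$ for every $F\ge0$. The sources brighter than $s$ are independent of the rest of the data and can be simulated. So there is such an estimator for the family $(\Pb^s_F)$, even if the original one was given those sources.

For laws with densities $p$ and $q$, the angle $\arccos\int\sqrt{pq}$ between the unit vectors $\sqrt p$ and $\sqrt q$ is a metric. Since $F$ is a location parameter, the angle between $\Pb^s_F$ and $\Pb^s_{F+S}$ is a function $\vartheta(S)$ of $S$ alone. Hence $\vartheta(jS)\le j\vartheta(S)$ for positive integers $j$.

If $S>2r$, the event $\{\hat F\le r\}$ has probability at least $0.9$ under $\Pb_0^s$ and at most $0.1$ under $\Pb^s_S$. The Cauchy--Schwarz inequality on this event and on its complement gives $\cos\vartheta(S)\le2\sqrt{0.9\times0.1}=0.6$. Put $\vartheta_0=\arccos0.6>0.927$.

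For $0<S\le s$, take $j=\lfloor2r/S\rfloor+1$, so that $2r<jS\le s+2r$. Then
\[
\vartheta(S)\ge\frac{\vartheta_0}{j}\ge\frac{\vartheta_0\,S}{s+2r}.
\]
Jensen's inequality gives $D_s\ge-2\ln\cos\vartheta\ge\vartheta^2$. Also $\int S^2d\mu_s=\int_0^s2y\rho(y)\,dy=2v(s)$. Equation~\eqref{eq:sc} and Lemma~\ref{lm:budget} now yield
\[
\frac{v(s)}{s^2}=\N(v(s))\ge\frac{2\vartheta_0^2\,v(s)}{(s+2r)^2}.
\]
Thus $r\ge\frac12(\sqrt2\,\vartheta_0-1)s>0.155\,s>s/7$. Note that only fluxes $F\le s+2r$ were used. \qed

\section{Proof: Performance of the Joint Estimator}
\label{app:upper}

We use the Mecke formula \citep{last}. For a Poisson process $\Pi$ with intensity measure $\Lambda$ and any measurable $f\ge0$,
\[
\E\sum_{p\in\Pi}f(p,\Pi)=\int\E f(p,\Pi+\delta_p)\,\Lambda(dp).
\]

\subsection{Proof of Lemma~\ref{lm:step}}

\emph{The reference model.} Put $\theta=\sqrt\eta$ and $q=\theta A/a$. Let $\Pi$ be the process of artificial stars, independent of $(\xi,b)$. Let $\zeta$ be its image, so that $y=\xi+\zeta$. At each point, $\zeta$ is centered with variance $\frac43\theta R^2$.

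The pairs $(\hat b,y)$ and $(b,y)$ have the same law. Hence $H(\hat b)=H(b)\le\theta q$, and
\[
\E\|y-\hat b\|^2=\E\|y-b\|^2\le d^2+\tfrac43\theta R^2 .
\]
Since $\xi-\hat b=(y-\hat b)-\zeta$, it follows that $\E\|\xi-\hat b\|^2\le2d^2+\frac{16}3\theta R^2$. By Markov's inequality, the set $\mathcal B=\{x:|\xi(x)-\hat b(x)|>R/4\}$ satisfies
\[
\E|\mathcal B|/A\le32\,d^2/R^2+\tfrac{256}{3}\theta .
\]

Let $\Pi(\mathcal B)$ be the number of artificial stars located in $\mathcal B$. For a fixed set $\mathcal B_0$ we have $\ln\E e^{\Pi(\mathcal B_0)}=(e-1)q|\mathcal B_0|/A$. Apply the Donsker--Varadhan inequality $\E_Qf\le\KL(Q\|P)+\ln\E_Pe^f$, with $Q$ the conditional law of $\Pi$ given $(\xi,\hat b)$ and $P$ its unconditional law. Averaging gives
\[
\E\,\Pi(\mathcal B)\le I(\Pi;\xi,\hat b)+(e-1)\,q\,\E|\mathcal B|/A .
\]
As $\Pi$ and $\xi$ are independent, $I(\Pi;\xi,\hat b)=I(\Pi;\hat b\mid\xi)\le H(\hat b)\le\theta q$. Therefore
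\begin{equation}
\E\,\Pi(\mathcal B)/q\le148\,\theta+56\,d^2/R^2 .
\label{eq:badstars}
\end{equation}

\emph{One extra star.} Add to the reference image one more star $(x_0,f)$, uniform on $\T\times[-2R,2R]$ and independent of $(\xi,\Pi)$. Draw $\hat b$ from the new image by the same rule. By the Mecke formula, $\Pb(x_0\in\mathcal B)$ in this experiment equals the left side of Eq.~\eqref{eq:badstars}. Moreover,
\[
y(x_0)-\hat b(x_0)-f=(\xi-\hat b)(x_0)+\zeta(x_0),
\]
and $\Pb(|\zeta(x_0)|>R/4)\le\frac{64}3\theta$ by Chebyshev's inequality. Hence
\begin{equation}
\Pb\big(|y(x_0)-\hat b(x_0)-f|>R/2\big)\le200\,(\theta+d^2/R^2).
\label{eq:palm}
\end{equation}

\emph{The target.} In the refinement step, the translated background has the law of $\xi$ and is independent of $x_0$, by stationarity. The target acts as the extra star, with flux $f=F-\tilde F+U$, and $\tilde F'-F=y(x_0)-\hat b(x_0)-f$.

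Condition on $\xi$, $\tilde F$ and $x_0$, and suppose $|\tilde F-F|\le R$. Then $f$ is uniform on a subinterval of $[-2R,2R]$ of length $2R$. Its density is therefore at most twice the density used in Eq.~\eqref{eq:palm}. So the probability in the lemma is at most twice the bound in Eq.~\eqref{eq:palm}. \qed

\subsection{Proof of Theorem~\ref{th:upper}}
\label{app:upperthm}

We may assume $M<\infty$. Choose flux units in which $s_c=1$, and write $v=v(1)$.

\emph{Step 1: the filtered image.} By Eq.~\eqref{eq:beam}, $\langle w^2(v+n)\rangle=\langle w\rangle=1$, with unobserved modes omitted from the sum. Restrict $w$ to a finite symmetric set of modes carrying at least a fraction $1/\sqrt2$ of $\langle w\rangle$, and rescale it so that $\langle w\rangle=1$ again. Let $\psi$, $a$ and $M'$ be the beam, area and Dirichlet integral of this new filter. Then
\[
\langle w^2(v+n)\rangle\le2,\qquad av\le2,\qquad a/A\le M'\le2M .
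\]
The lower bound on $M'$ holds because $|k|\ge1/L$.

The filtered image $z(x)=\langle wZ\,\overline{e(x)}\rangle$ equals $F\psi(x-x_c)+\xi(x)$ with $\xi$ stationary. The Gaussian noise and the sources with $S\le1$ together contribute variance $\langle w^2(v+n)\rangle\le2$ to $\xi(x)$. Monotonicity gives $\rho(1)\le2v$, so Eq.~\eqref{eq:slope} implies
\begin{equation}
a\rho(S)\le4S^{-\alpha}\qquad(S\ge1).
\label{eq:arho}
\end{equation}

\emph{Step 2: describing the background.} We show that for every $u\ge1$ there is a description of $\xi$ with
\begin{equation}
d^2=C_\alpha u^{2-\alpha},\qquad \eta=C_\alpha u^{-\alpha}\big[\ln(e+M)+\ln u\big].
\label{eq:code}
\end{equation}
The Gaussian noise and the sources with $S\le u$ are left undescribed. They contribute a centered field of variance at most $2+a\int_1^uS\rho\,dS\le C_\alpha u^{2-\alpha}$.

For $j\ge1$, let class $j$ consist of the sources with $ju<S\le(j+1)u$, and let $N_j$ be their expected number per unit area. By Eq.~\eqref{eq:arho},
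\[
aN_j\le4u^{-\alpha}j^{-1-\alpha}.
\]
Divide the frame into $m_j\times m_j$ equal cells, with $m_j=\lceil j\sqrt{M'A/a}\,\rceil$. Then $m_j^2\le4j^2M'A/a$. Replace a source $(x,S)$ of class $j$ by a source of flux $ju$ at the center $x'$ of its cell.

Since $\int|\psi(\cdot-x)-\psi(\cdot-x')|^2\le M'|x-x'|^2$, this replacement changes the image by a function of $L^2(\T)$ norm at most
\[
u\sqrt a+ju\sqrt{M'}\,L/m_j\le2u\sqrt a .
\]
The expected number of sources above $u$ is finite, so the total replacement error has a mean, which is a fixed image. Let $b$ be the image of the replaced sources plus this mean. By the variance formula for Poisson sums, the centered replacement error has expected mean square at most $4u^2\sum_jaN_j\le C_\alpha u^{2-\alpha}$. It is independent of the undescribed field. This gives the stated value of $d^2$.

The image $b$ is determined by the occupation numbers of the cells. These are Poisson variables, and almost surely only finitely many are nonzero. A variable on the non-negative integers with mean $p$ has at most the entropy of the geometric law, which is at most $p[1+\ln(1+1/p)]$. Applying this with $p=AN_j/m_j^2$ gives
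\[
\frac aAH(b)\le\sum_{j\ge1}aN_j\Big[1+\ln\Big(1+\frac{4j^2M'}{aN_j}\Big)\Big]
\le4u^{-\alpha}\sum_{j\ge1}\frac{1+\ln(1+M'u^\alpha j^{3+\alpha})}{j^{1+\alpha}} .
\]
The second inequality holds because $y[1+\ln(1+c/y)]$ increases with $y$. This proves Eq.~\eqref{eq:code}.

\emph{Step 3: iteration.} Let $\ell=\ln(e+M)$ and $y_i=2^iy_0$, with $y_0\ge1$. For $i\ge0$ put
\[
u_i=y_i\,\ell^{1/\alpha},\qquad R_i=y_i\,\ell^{1/\alpha-1/2}.
\]
By Eq.~\eqref{eq:code}, the description at threshold $u_i$ has
\[
d_i^2/R_i^2\le C_\alpha y_i^{-\alpha},\qquad\eta_i\le C_\alpha y_i^{-\alpha}(1+\ln y_i).
\]
We can therefore choose $y_0$, depending only on $\alpha$, so that $\sum_i400(\sqrt{\eta_i}+d_i^2/R_i^2)\le0.025$.

Start from $\tilde F=z(x_c)$. Its error $\xi(x_c)$ is finite and does not depend on $F$, so there is an index $i_0$ with $\Pb(|\xi(x_c)|>R_{i_0})\le0.025$. Apply the refinement step at the scales $R_{i_0},R_{i_0-1},\dots,R_1$. By Lemma~\ref{lm:step} and a union bound, the final error is at most $R_0$ with probability at least $0.95$, for every $F$. This proves Eq.~\eqref{eq:upper}.

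\emph{Step 4: radially decreasing sensitivity.} Return to the untruncated weights of Eq.~\eqref{eq:beam}, which are now non-increasing in $|k|$. Let $k=(i,j)/L$ be nonzero and put $p=\max(|i|,|j|)$. There are $2p(p+1)\ge A|k|^2$ nonzero integer points with $|i'|+|j'|\le p$. Each of them gives a mode of weight at least $w_k$. Hence $1=\langle w\rangle\ge|k|^2w_k$, and
\[
M=4\pi^2\langle|k|^2w^2\rangle\le4\pi^2\langle w\rangle=4\pi^2 .
\]
Together with Theorem~\ref{th:lower}, this gives Eq.~\eqref{eq:main}. \qed

\section{Proof: Necessity of the Logarithm}
\label{app:sharp}

Let $L=1$ and $\rho=S^{-\alpha}$. Consider an instrument that observes $2m$ distinct modes $\pm k_1,\dots,\pm k_m$, each with $n_k=n=m^{1-2/\alpha}$. Equation~\eqref{eq:sc} becomes $2ms_c^2=s_c^{2-\alpha}/(2-\alpha)+n$, and all the weights equal $1/(2m)$. Therefore
\begin{equation}
s_c=c_\alpha m^{-1/\alpha},\qquad M=\frac{2\pi^2}{m^2}\sum_{j=1}^m|k_j|^2 .
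\label{eq:sparse}
\end{equation}
Take $k_j=(Q^{j-1},0)$ with $Q=\lceil m^{2/\alpha}\rceil$. Then $\ln M\asymp m\ln m$, so it suffices to prove $\Delta\ge c_\alpha m^{-1/2}$ for large $m$. We may assume $x_c=0$.

Choose $u$, depending only on $\alpha$, so that with probability at least $0.99$ there are ten or more sources with flux in $[u,2u]$. On this event, select the ten brightest of them and call their fluxes $S_1,\dots,S_{10}$. Reveal all field fluxes, and all positions except those of the selected sources. After the revealed sources are subtracted,
\[
Z_{k_j}=F+\sum_{l=1}^{10}S_l\,e^{-2\pi iQ^{j-1}x_l}+G_{k_j},
\]
where $x_1,\dots,x_{10}$ are independent and uniform on $[0,1)$.

Replace the fractional part of $Q^{j-1}x_l$ by $(d_{jl}+U_{jl})/Q$. Here $d_{jl}$ is the $j$th base-$Q$ digit of $x_l$, and the $U_{jl}$ are new independent variables, uniform on $[0,1)$. The new phases are independent and uniform, and each differs from the old one by at most $2\pi/Q$. Because of the Gaussian noise, the law of the data changes in total variation by at most $C_\alpha\sqrt{m/n}\,/Q$, which tends to zero.

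In the modified data the $m$ modes are independent. Each has the law of $F+W+G$, where $W=\sum_lS_le^{i\theta_l}$ with $\theta$ uniform on the 10-torus. We claim that its Fisher information for $F$ is at most $C_\alpha$.

Let $J$ be the $2\times10$ Jacobian of $\theta\mapsto W\in\mathbb{R}^2$. By the Cauchy--Binet formula,
\[
\det JJ^{\top}=\sum_{l<l'}S_l^2S_{l'}^2\sin^2(\theta_l-\theta_{l'})\ge u^4\sum_{l\ge2}\sin^2(\theta_l-\theta_1)\ge c_\alpha\delta^2 .
\]
Here $\delta$ is the distance to the set where all the sines vanish, which has codimension 9. The vector field $V=J^\top(JJ^\top)^{-1}(1,0)^\top$ is a trigonometric polynomial divided by this determinant. So $|V|\le C_\alpha\delta^{-2}$ and $|\operatorname{div}V|\le C_\alpha\delta^{-4}$. In codimension 9 these bounds give $\E(\operatorname{div}V)^2\le C_\alpha$, and they allow integration by parts with no boundary term. For smooth compactly supported $f$ we obtain
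\[
\E\,\partial_1f(W+G)=-\E\big[f(W+G)\operatorname{div}V\big].
\]
Up to sign, the score is therefore $\E[\operatorname{div}V\mid W+G]$, which proves the claim.

The $m$ modified modes thus have Fisher information at most $C_\alpha m$. So the Hellinger distance, and hence the total variation distance, between their laws at fluxes $0$ and $F$ is at most $C_\alpha\sqrt m\,F$. Choose $F=c_\alpha m^{-1/2}$ to make this at most $1/2$. The laws of the original data at $0$ and $F$ are then within $0.51+o(1)$ in total variation. An error bar $r<F/2$ would require a distance of at least $0.8$. Hence $\Delta\ge F/2$ for large $m$. \qed

\section{Proof: Dependence on Exposure Time}
\label{app:time}

For power-law counts, Eq.~\eqref{eq:sc} reads
\begin{equation}
\frac{\kappa s_c^{-\alpha}}{2-\alpha}=\N(v(s_c)).
\label{eq:scpower}
\end{equation}

\emph{Part (i).} Use $\N\le\Omega$ in Eq.~\eqref{eq:scpower} and apply Theorem~\ref{th:lower}.

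\emph{Part (ii).} For fixed $c>0$, the number of modes with $|\hat\phi_k|\ge t^{-c}$ is $\asymp(\ln t)^{2/\beta}$. Also $\sum|\hat\phi_k|<\infty$. Let $t^{-1/2}\le v\le1$. The term $v/(v+n_k)$ is at least $1/2$ when $|\hat\phi_k|\ge t^{-1/4}$, and at most $|\hat\phi_k|$ when $|\hat\phi_k|\le1/t$. Hence $\N(v)\asymp(\ln t)^{2/\beta}$ uniformly in this range.

At $s=y(\ln t)^{-2/(\alpha\beta)}$ with $y$ fixed, $v(s)$ lies in that range for large $t$. Comparing the two sides of Eq.~\eqref{eq:scpower} for a small and a large value of $y$ gives $s_c\asymp(\ln t)^{-2/(\alpha\beta)}$. Now apply Eq.~\eqref{eq:main}.

\emph{Part (iii).} Let $\mathcal G_c$ be the Gaussian model of Eq.~\eqref{eq:model} with $n_k=t^{-c}$ where $|\hat\phi_k|\ge t^{-c}$, and $n_k=\infty$ elsewhere. Its $n_k$ is non-decreasing in $|k|$. For $v\ge t^{-c}$ it has $\N(v)\asymp(\ln t)^{2/\beta}$, so as in (ii) its confusion flux is $\asymp(\ln t)^{-2/(\alpha\beta)}$. Write $t\lambda$ for the photon intensity. Since $\alpha<1$, $\int\lambda$ is bounded in probability, uniformly in $(F,B)$.

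For the upper bound, sum $e_k/(t\hat\phi_k)$ over the photons, for each nonzero mode with $|\hat\phi_k|\ge t^{-1/4}$. Given the sky, this statistic has mean $Fe_k(x_c)+X_k$ and variance at most $t^{-1/2}\int\lambda$. Add Gaussian noise with $n_k=t^{-1/4}$. The squared photon errors, summed over the modes and divided by $t^{-1/4}$, tend to zero in probability. The result is therefore within $o(1)$ of $\mathcal G_{1/4}$ in total variation, uniformly in $(F,B)$. The estimator of Appendix~\ref{app:upperthm} then has the required error with probability at least $0.95-o(1)$.

For the lower bound, let $s$ be the confusion flux of $\mathcal G_2$. Let $0\le F\le2s$, and draw $B$ uniformly from $[1,2]$. Write $X^s$ for the contribution of the sources with flux at most $s$, and put $T=F+\sum_{S_j\le s}S_j$. Since $\alpha<1$ and $s\to0$, we have $\E T\to0$. The intensity can be written as $\lambda=\lambda'+T/A$, where
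\[
\lambda'(x)=B+\sum_{S_j>s}S_j\phi(x-x_j)+\big\langle\hat\phi\,(Fe(x_c)+X^s)\,\overline{e(x)}\big\rangle .
\]
Given the sources, dropping the term $T/A$ amounts to shifting the uniform variable $B$. This changes the law of the photons by $o(1)$ in total variation, if we use the positive part of $\lambda'$ as intensity. Moreover $\lambda'\ge1/2$ everywhere with probability $1-o(1)$.

Now take the data $Z$ of $\mathcal G_2$ with the sources above $s$ removed, and simulate $B$ and the bright sources. Define $\lambda''$ like $\lambda'$, with $Z_k$ in place of $Fe_k(x_c)+X_k^s$ on the observed modes and zero on the others. We have $|Fe_k(x_c)+X^s_k|\le T$, and the unobserved modes satisfy $\sum|\hat\phi_k|^2=O(t^{-2})$. Parseval's identity then shows that $\int(\lambda'-\lambda'')^2$ is $O(t^{-2})$ in probability. The Poisson processes with intensities $t\lambda'_+$ and $t\lambda''_+$ have Hellinger affinity
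\[
\exp\Big[-\frac t2\int\Big(\sqrt{\lambda'_+}-\sqrt{\lambda''_+}\Big)^2\Big],
\]
which tends to one in probability. So the photons can be simulated from $Z$ up to $o(1)$ in total variation, uniformly over $F\le2s$.

An error bar $r=s/7$ for the photon data would therefore give the same error bar for $Z$, with probability $0.9-o(1)$ for all $F\le2s$. The argument of Appendix~\ref{app:lowerthm} uses only these fluxes. It gives $r\ge(0.155-o(1))s$, a contradiction for large $t$. \qed

\section{Proof: Linear Photometry}
\label{app:linear}

\emph{Part (i).} The error of a linear estimator is $\sum_jS_j\chi(x_j)$ plus an independent term. Its characteristic function at $\omega$ has modulus at most
\[
\exp\Big[-\kappa\int_\T\int_0^\infty\big(1-\cos(\omega S\chi(x))\big)\frac{dS}{S^{1+\alpha}}\,dx\Big]
=\exp\Big[-c_\alpha\kappa|\omega|^\alpha\int|\chi|^\alpha\Big].
\]
If the error is at most $r$ with probability $0.9$, this modulus is at least $0.9\cos1-0.1>1/e$ at $\omega=1/r$. Hence $r^\alpha\ge c_\alpha\kappa\int|\chi|^\alpha$.

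\emph{Part (ii).} Use the instrument of Eq.~\eqref{eq:sparse} with $k_j=(j,j^2)$. Then $M\le4\pi^2m^3$, and Theorem~\ref{th:upper} gives
\[
\Delta\le C_\alpha(\ln m)^{1/\alpha-1/2}m^{-1/\alpha}.
\]
Every beam on these modes has the form $\chi=2\operatorname{Re}p$ with $p=\sum_jc_je_{k_j}$. The sum $k_i+k_j$ determines the unordered pair $\{i,j\}$, so $\int|p|^4\le2(\int|p|^2)^2$. It follows that $\|\chi\|_{L^4}\le2\|\chi\|_{L^2}$, and H\"older's inequality then gives $\|\chi\|_{L^\alpha}\ge c_\alpha\|\chi\|_{L^2}$.

Finally, $\chi(x_c)=1$ implies $\|\chi\|_{L^2}\ge(2m)^{-1/2}$ by the Cauchy--Schwarz inequality. By (i), every linear estimator has an error bar of at least $c_\alpha m^{-1/2}$. Dividing by the bound on $\Delta$ completes the proof. \qed

\begin{thebibliography}{99}
\bibitem[Basu(2026)]{basu} Basu, K. 2026, Beyond the BLUE I: the advantage ceiling, arXiv:2609.10475
\bibitem[Brewer et al.(2013)]{brewer} Brewer, B. J., Foreman-Mackey, D., \& Hogg, D. W. 2013, AJ, 146, 7
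\bibitem[Cand\`es \& Tao(2006)]{candes} Cand\`es, E. J., \& Tao, T. 2006, IEEE Trans. Inf. Theory, 52, 5406
\bibitem[Chapin et al.(2011)]{chapin} Chapin, E. L., et al. 2011, MNRAS, 411, 505
\bibitem[Cheng et al.(2019)]{cheng} Cheng, Y.-T., de Putter, R., Chang, T.-C., \& Dor\'e, O. 2019, ApJ, 877, 86, arXiv:1809.06384
\bibitem[Condon(1974)]{condon} Condon, J. J. 1974, ApJ, 188, 279
\bibitem[Donoho(2006)]{donoho} Donoho, D. L. 2006, IEEE Trans. Inf. Theory, 52, 1289
\bibitem[Guo et al.(2005)]{guo} Guo, D., Shamai, S., \& Verd\'u, S. 2005, IEEE Trans. Inf. Theory, 51, 1261
\bibitem[Hogg(2001)]{hogg} Hogg, D. W. 2001, AJ, 121, 1207
\bibitem[Last \& Penrose(2017)]{last} Last, G., \& Penrose, M. 2017, Lectures on the Poisson Process (Cambridge Univ. Press)
\bibitem[M\'easson et al.(2009)]{measson} M\'easson, C., Montanari, A., Richardson, T., \& Urbanke, R. 2009, IEEE Trans. Inf. Theory, 55, 4793
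\bibitem[Natarajan(1995)]{natarajan} Natarajan, B. K. 1995, IEEE Trans. Signal Process., 43, 2595
\bibitem[Polyanskiy \& Wu(2025)]{polyanskiy} Polyanskiy, Y., \& Wu, Y. 2025, Information Theory: From Coding to Learning (Cambridge Univ. Press)
\bibitem[Russo \& Zou(2016)]{russo} Russo, D., \& Zou, J. 2016, Controlling bias in adaptive data analysis using information theory, in Proc. AISTATS
\bibitem[Sato(1999)]{sato} Sato, K. 1999, L\'evy Processes and Infinitely Divisible Distributions (Cambridge Univ. Press)
\bibitem[Saydjari \& Finkbeiner(2022)]{saydjari} Saydjari, A. K., \& Finkbeiner, D. P. 2022, ApJ, 933, 155, arXiv:2201.07246
\bibitem[Scheuer(1957)]{scheuer} Scheuer, P. A. G. 1957, Proc. Cambridge Philos. Soc., 53, 764
\bibitem[Stetson(1987)]{stetson} Stetson, P. B. 1987, PASP, 99, 191
\bibitem[Takeuchi \& Ishii(2004)]{takeuchi} Takeuchi, T. T., \& Ishii, T. T. 2004, ApJ, 604, 40, arXiv:astro-ph/0312229
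\bibitem[Vicu\~na et al.(2023)]{vicuna} Vicu\~na, M. L., Silva, J. F., Mendez, R. A., Orchard, M. E., Espinosa, S., \& Tregloan-Reed, J. 2023, Optimal photometry of point sources, arXiv:2311.12142
\end{thebibliography}

\end{document}
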